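# Safe Multi-Agent Soft Policy Iteration under CVaR Constraints: A Counterexample and a Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy multi-agent reinforcement learning (MARL) can be trusted on safety-critical tasks only if its iterates settle on a safe policy. The main theorem behind Worst-Case Multi-Agent Soft Actor-Critic (WCMASAC) asserts convergence to a safe quantal response equilibrium (QRE) under Conditional Value-at-Risk (CVaR) constraints. We show that this theorem is false as stated: in a five-state game, the update reaches an unsafe policy for every choice of multipliers. We therefore cannot prove it at its printed strength, and give a short proof of a corrected version instead. The correction charges each action for exceeding the remaining cost budget. One identity then shows that, from a strictly safe start, every iterate is safe and every limit point is a QRE. No value factorization is needed. For expected costs, or costs with a finite horizon, the whole sequence converges.

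## 1 Introduction

Sequential policy updates are a standard way to obtain guarantees in cooperative MARL. J. Liu et al. (2024) used them to extend soft policy iteration (Haarnoja et al. 2018) to unconstrained teams. For constraints on expected costs, Alatur et al. (2023) reach approximate equilibria by constrained best responses, and show that strong duality can fail.

Expected costs say little about rare failures. WCSAC (Yang et al. 2021) therefore penalizes each action by the CVaR of its cost-to-go. WCMASAC (Q. Liu et al. 2026), cited below as [WC], combines this idea with sequential updates. Its main result, [WC, Theorem 3], states that alternating evaluation and improvement converges to a safe QRE. The argument passes through a factorization assumption (RIGM), two decomposition lemmas, and a theorem equating sequential and joint updates.

However, local tail risks do not determine the tail risk of a trajectory. Lim and Malik (2022) showed that choosing actions by local CVaR can fail to optimize CVaR. Our counterexample turns this known phenomenon into a failure of safety. The remedy of adding accumulated cost to the state is also known (Bäuerle and Ott 2011; Chow et al. 2018). The closest work to our correction is Kim et al. (2024), who use the same risk values, their performance difference formula, and an exact penalty. They prove optimality for one agent with diminishing steps. We treat several agents with undamped steps and obtain an equilibrium.

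This paper makes three contributions:

1. We refute [WC, Theorem 3] and the safety claim of [WC, Lemma 3].
2. We prove safety and convergence to the set of QREs for a corrected update. One identity replaces the factorization assumption and all three decomposition results.
3. For expected or finite-horizon costs, we prove convergence to a single policy. For almost all thresholds, we also obtain exact complementary slackness.

We compare with the conference text of [WC] and have not examined the appendices of its extended version.

## 2 Preliminaries and Problem Formulation

### 2.1 Constrained Cooperative Markov Game

There are $n$ agents, a finite state space, a finite joint action space $\mathcal A=\prod_i\mathcal A_i$, a transition kernel and an initial distribution. The common reward is $R(s,a)$ and the discount is $\gamma\in(0,1)$. We list the constraints of all agents together as $j=1,\dots,m$. Constraint $j$ has a threshold $d_j$, a stage cost $c_j(t,s,a)\in[0,c_{\max}]$, and a total cost
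$$Z_j=\sum_{t\ge0}\gamma^t c_j(t,s_t,a_t).$$

The *augmented state* is $x=(t,s,y)$, where $y_j$ is the part of $Z_j$ paid before time $t$. We keep only reachable $x$, of which there are finitely many for each $t$. Under a policy $\pi$, the agents draw actions independently from $\pi_i(\cdot|x)$. The policy is *stationary* if it depends on $s$ alone.

Let $H_\pi(x)=\sum_i\mathcal H(\pi_i(\cdot|x))$, where $\mathcal H$ is entropy. For a temperature $\beta>0$, the objective is
$$J(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\big(R(s_t,a_t)+\beta H_\pi(x_t)\big).$$
Any two values of $J$ differ by at most
$$\Delta=\frac{\max R-\min R+\beta\log|\mathcal A|}{1-\gamma}.$$
Write $Q^\pi(x,a)$ for the soft action value of $J$. Write $C_j^\pi(x,a)$ for the random cost-to-go $\gamma^{-t}(Z_j-y_j)$ given $x_t=x$ and $a_t=a$.

### 2.2 Safety Based on CVaR

For a risk level $\omega\in(0,1]$, we use the formula of Rockafellar and Uryasev (2002) as the definition of CVaR:
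$$G_j(\pi,\eta_j)=\eta_j+\frac1\omega\,\mathbb E_\pi(Z_j-\eta_j)_+,\qquad \phi_j(\pi)=\min_{\eta_j\ge0}G_j(\pi,\eta_j).\tag{1}$$
The minimizers are $(1-\omega)$-quantiles of $Z_j$ and lie in $[0,c_{\max}/(1-\gamma)]$.

**Definition 1.** A policy is *safe* if $\phi_j(\pi)\le d_j$ for all $j$. It is *strictly safe* if all these inequalities are strict.

[WC] writes CVaR as $\mathbb E[Z_j\mid Z_j\ge q]$ at the quantile $q$. This equals $\phi_j$ when $Z_j$ has no atoms. It never exceeds $\phi_j$, because $\Pr(Z_j\ge q)\ge\omega$. Our safety guarantees therefore hold under both conventions.

## 3 Method

Section 3.1 shows that the published update fails. Section 3.2 corrects it and states the convergence theorem. Section 3.3 gives two extensions and lists what is not proved.

### 3.1 Failure of the Published Update

Given a policy $\pi$ and a score $U(x,a)$, a *sweep* produces $\pi'$ by setting, for $i=1,\dots,n$ in turn,
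$$\pi_i'(a_i|x)\propto\exp\Big(\beta^{-1}\,\mathbb E_{a_{<i}\sim\pi'_{<i},\;a_{>i}\sim\pi_{>i}}U(x,a)\Big).\tag{2}$$
The order of the agents may change between sweeps. The KL projection [WC, Eq. 13] is a sweep with the score
$$Q^\pi(s,a)-\sum_j\frac{\mu_j}{\omega}\,\mathbb E\big[C_j^\pi(s,a)\,\mathbf 1\{C_j^\pi(s,a)\ge q_j\}\big],\tag{3}$$
with the cost term split among the agents by RIGM. Here $q_j$ is the $(1-\omega)$-quantile of the cost. The equilibrium formula [WC, Eq. 7] is the corresponding fixed-point equation.

**Theorem 1 (Counterexample).** *There is a five-state game that satisfies RIGM, has a strictly safe stationary policy, and has the following properties. For every $\beta>0$, every stationary initial policy and every choice of multipliers, sweeps with score (3) reach an unsafe policy within two rounds and stay there. No safe policy is a fixed point. The multipliers may depend on the round, the agent and the state.*

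The proof is in Appendix A. It covers both CVaR conventions, and constraints imposed either at the initial state or at every state. Since no safe policy is a fixed point, any repair must change the equilibrium formula as well as the algorithm.

### 3.2 Theoretical Analysis of the Corrected Update

Fix a margin $\delta\ge0$ and a cap $M>0$, and put $\bar d_j=d_j-\delta$. One round takes $\pi$ to $\pi'$ in two steps.

**Joint Policy Evaluation.** Let $\eta_j$ be the least minimizer in (1), and let $b_j(x)=\gamma^{-t}(\eta_j-y_j)$ be the remaining budget. Replace (3) by
$$U(x,a)=Q^\pi(x,a)-\sum_j\frac{\mu_j}{\omega}\,\mathbb E\big(C_j^\pi(x,a)-b_j(x)\big)_+.\tag{4}$$
For $\omega=1$ we have $\eta=0$. The scores (3) and (4) then differ by a function of $x$ alone, so they give the same sweep.

**Joint Safe Policy Improvement.** Let $\pi'$ be the sweep with score (4), where $\mu\in[0,M]^m$ is chosen so that
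$$\mu_j=0\ \text{ if }G_j(\pi',\eta_j)<\bar d_j,\qquad \mu_j=M\ \text{ if }G_j(\pi',\eta_j)>\bar d_j.\tag{5}$$
This says that $\mu$ is a fixed point of the usual projected dual step. It replaces [WC, Eq. 10], whose objective, as printed, is linear in $\mu$.

**Definition 2.** A policy $\pi$ is a *QRE* if it is a fixed point of (2) and (4) for some $\mu\ge0$ and some minimizers $\eta_j$ in (1). It is *$\delta$-tight* if, in addition, $\mu_j=0$ whenever $\phi_j(\pi)<d_j-\delta$.

For a safe QRE, $0$-tightness is complementary slackness. The analysis uses the Lagrangian and the exact penalty function (Zangwill 1967):
$$L(\pi;\mu,\eta)=J(\pi)-\sum_j\mu_j\big(G_j(\pi,\eta_j)-\bar d_j\big),$$
$$F(\pi)=J(\pi)-M\sum_j\big(\phi_j(\pi)-\bar d_j\big)_+.$$

**Lemma 1 (Gain of a Sweep).** *For any $\mu,\eta\ge0$, the sweep with score (4) satisfies*
$$L(\pi';\mu,\eta)-L(\pi;\mu,\eta)=D(\pi,\pi'):=\beta\,\mathbb E_{\pi'}\sum_{t\ge0}\gamma^t\sum_i\mathrm{KL}\big(\pi_i(\cdot|x_t)\,\|\,\pi_i'(\cdot|x_t)\big).\tag{6}$$
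*If $\pi'=\pi$, then no unilateral deviation from $\pi$ increases $L(\cdot\,;\mu,\eta)$.*

The proof is in Appendix B. A single-agent form of (6) appears in Cen et al. (2022).

It follows that at a $\delta$-tight QRE, no unilateral deviation $\sigma$ with $G_j(\sigma,\eta_j)\le\bar d_j$ for all $j$ increases $J$. When $\omega=1$, $\eta=0$ and $\delta=0$, these deviations are exactly the safe ones. A safe $0$-tight QRE is then a generalized Nash equilibrium.

**Lemma 2 (Monotonic Improvement).** *Multipliers satisfying (5) exist. For any such multipliers,*
$$F(\pi)+D(\pi,\pi')\ \le\ L(\pi';\mu,\eta)\ \le\ F(\pi').\tag{7}$$

The proof is in Appendix C.

Call the game of *finite type* in either of two cases:

- (a) $\omega=1$ and the costs do not depend on $t$.
- (b) $\omega$ is arbitrary and the costs vanish from some time $N$ on.

The *reduced state* is $s$ in case (a). In case (b), it is $x$ before time $N$ and $s$ from then on. A *reduced policy* depends only on the reduced state. Every stationary policy is reduced.

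**Theorem 2 (QRE Convergence).** *Let $\pi^0$ be strictly safe. Choose any $\delta>0$ with $\phi_j(\pi^0)\le d_j-\delta$ for all $j$, and any cap $M\ge\Delta/\delta$. The iterates $\pi^k$ of the corrected update have these properties:*

1. *Every $\pi^k$ is safe, and $F(\pi^k)$ is nondecreasing.*
2. *Limit points exist, and each is a safe $\delta$-tight QRE.*
3. *If the game is of finite type and $\pi^0$ is reduced, the whole sequence converges.*

The proof is in Appendix D. With no constraints, it gives the convergence theorem of J. Liu et al. (2024, Theorem 2).

### 3.3 Extensions and Scope

**Infinite cost horizons.** Part 3 applies to any game after truncation. Let $\pi^0$ be stationary with $\phi_j(\pi^0)\le d_j-2\delta$, where $\delta>0$. Choose $N$ with $\gamma^Nc_{\max}/(1-\gamma)\le\delta$. Deleting the costs from time $N$ on lowers each $\phi_j$ by an amount in $[0,\delta]$. Apply Theorem 2 to the truncated game with thresholds $d_j-\delta$. The iterates converge to a QRE of that game, and both the iterates and the limit are safe in the original game.

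**Removing the margin.** With $\delta=0$ and a safe start, intermediate iterates may exceed a threshold by at most $\Delta/M$. The limit is typically exact.

**Corollary 1.** *Consider a game of finite type. For almost every $d\in\mathbb R^m$, the following holds with $\delta=0$ and all sufficiently large $M$.*

1. *From every safe reduced policy, the iterates converge to a safe $0$-tight QRE.*
2. *Suppose that whenever the limit has a safe unilateral deviation to a reduced policy with larger $J$, the iteration is restarted from that deviation. After finitely many restarts, the limit is a generalized Nash equilibrium among reduced policies.*

*For $\omega=1$, no restart is needed. The conclusion then also holds for every $d$ satisfying Slater's condition: at each safe policy, some agent has a strictly safe deviation.*

The proof is in Appendix E.

**What is not proved.** The corrected result differs from the printed claims in these respects:

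- For $\omega<1$, it uses a different score and lets policies depend on accumulated cost.
- Outside finite type, the untruncated iteration is only shown to approach the set of safe QREs.
- For $\omega<1$ and without restarts, the equilibrium property covers only deviations certified by the same $\eta$.
- The monotone quantity is $F$, rather than every entry of $Q$.
- It constrains finitely many total costs. It does not impose a conditional CVaR constraint at every state and time.

We assume a finite state space, $\gamma<1$ and exact evaluation. We make no claim about neural approximation or the computational cost of solving (5).

## 4 Conclusion

The WCMASAC score ignores parts of the cost distribution that can decide whether a trajectory is safe, so its convergence theorem fails. Measuring cost against the remaining budget repairs this. Each sweep then raises the Lagrangian by an exact sum of KL divergences, which yields both safety and the equilibrium property of limit points. We leave open whether the whole untruncated sequence converges when $\omega<1$.

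## References

Absil, P.-A.; Mahony, R.; and Andrews, B. 2005. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2).

Alatur, P.; Ramponi, G.; He, N.; and Krause, A. 2023. Provably learning Nash policies in constrained Markov potential games. arXiv:2306.07749.

Attouch, H.; and Bolte, J. 2009. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Mathematical Programming*, 116.

Bäuerle, N.; and Ott, J. 2011. Markov decision processes with average-value-at-risk criteria. *Mathematical Methods of Operations Research*, 74.

Cen, S.; Cheng, C.; Chen, Y.; Wei, Y.; and Chi, Y. 2022. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 70(4).

Chow, Y.; Ghavamzadeh, M.; Janson, L.; and Pavone, M. 2018. Risk-constrained reinforcement learning with percentile risk criteria. *Journal of Machine Learning Research*, 18.

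Haarnoja, T.; et al. 2018. Soft actor-critic algorithms and applications. arXiv:1812.05905.

Kakade, S.; and Langford, J. 2002. Approximately optimal approximate reinforcement learning. In *ICML*.

Kim, D.; Cho, T.; Han, S.; Chung, H.; Lee, K.; and Oh, S. 2024. Spectral-risk safe reinforcement learning with convergence guarantees. In *NeurIPS*. arXiv:2405.18698.

Lim, S. H.; and Malik, I. 2022. Distributional reinforcement learning for risk-sensitive policies. In *NeurIPS*.

Liu, J.; Zhong, Y.; Hu, S.; Fu, H.; Fu, Q.; Chang, X.; and Yang, Y. 2024. Maximum entropy heterogeneous-agent reinforcement learning. In *ICLR*. arXiv:2306.10715.

[WC] Liu, Q.; Yuan, Y.; Zhang, L.; Chen, K.; Lv, Y.; Gao, S.; and Yan, H. 2026. Safe multi-agent reinforcement learning via distributional cost critic and maximum entropy optimization. In *AAAI*.

Łojasiewicz, S. 1965. *Ensembles semi-analytiques*. IHES lecture notes.

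Rockafellar, R. T.; and Uryasev, S. 2002. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 26(7).

Sard, A. 1942. The measure of the critical values of differentiable maps. *Bulletin of the American Mathematical Society*, 48.

Spingarn, J. E.; and Rockafellar, R. T. 1979. The generic nature of optimality conditions in nonlinear programming. *Mathematics of Operations Research*, 4(4).

Yang, Q.; Simão, T. D.; Tindemans, S. H.; and Spaan, M. T. J. 2021. WCSAC: Worst-case soft actor critic for safety-constrained reinforcement learning. In *AAAI*.

Zangwill, W. I. 1967. Non-linear programming via penalty functions. *Management Science*, 13(5).

## Appendix A: Proof of Theorem 1

Take $\gamma=1/2$, $\omega=1/4$, zero rewards and one constraint. There is one agent, with actions $A$ and $B$, so RIGM holds trivially. Adding agents whose actions have no effect changes nothing. Play starts at $s_0$.

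| State | Cost | Next state |
|---|---|---|
| $s_0$ | 2 | $s_1$ with probability $1/8$, otherwise $z_0$ |
| $s_1$, action $A$ | 0 | $z_1$ or $z_2$, equally likely |
| $s_1$, action $B$ | 0 | $z_0$ or $z_2$, equally likely |
| $z_l$ for $l=0,1,2$ | $l$ | $z_0$ |

**Safe policies.** Put $p=\pi(B|s_1)$. The total cost satisfies $Z\ge2$ and $\Pr(Z=2)\ge7/8$, so its $3/4$-quantile is $2$. Also
$$\mathbb E(Z-2)=\frac18\cdot\frac14\cdot\frac{3-p}{2}=\frac{3-p}{64}.$$
Hence
$$\phi(\pi)=2+\frac{3-p}{16},\qquad \mathbb E[Z\mid Z\ge2]=2+\frac{3-p}{64}.$$
Under either convention, let $d$ be the value at $p=3/4$. The cost-to-go from every other state is at most $2<d$. So a policy is safe exactly when $p\ge3/4$, and strictly safe when $p>3/4$.

**The update.** Away from $s_1$ the two actions are identical, so one sweep makes the policy uniform there. From then on, $Q^\pi(s_1,A)=Q^\pi(s_1,B)$.

The cost $C(s_1,A)$ is uniform on $\{1/2,1\}$, and $C(s_1,B)$ is uniform on $\{0,1\}$. Both laws, and all their mixtures, have $3/4$-quantile $1$. The expectation in (3) is therefore $1/2$ for both actions. If the quantile of $Z$ is used instead, it is $0$ for both. The two CVaRs, used in the actor loss [WC, Eq. 17], also agree.

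Thus $A$ and $B$ have equal scores for every multiplier. The second sweep and all later sweeps give $p=1/2$, which is unsafe. In particular, every fixed point has $p=1/2$. ∎

## Appendix B: Proof of Lemma 1

Fix $\mu$ and $\eta$, and define
$$r(x,a)=R(s,a)-\sum_j\frac{\mu_j}{\omega}\Big[\big(c_j(t,s,a)-b_j(x)\big)_+-\big(-b_j(x)\big)_+\Big].$$
The bracket lies in $[0,c_j]$, so $r$ is bounded. Multiplied by $\gamma^t$, the bracket is the increment of $(y_j-\eta_j)_+$ at step $t$. These increments sum to $(Z_j-\eta_j)_+$. Therefore, up to a constant, $L$ is the maximum entropy objective with reward $r$.

Let $V$ be the soft value function of $\pi$ for the reward $r$. Put $W^\pi(x,a)=r(x,a)+\gamma\,\mathbb E[V(x')\mid x,a]$. Summing the same increments from time $t$ gives
$$W^\pi(x,a)=U(x,a)+\sum_j\frac{\mu_j}{\omega}\big(-b_j(x)\big)_+,$$
so $W^\pi$ and $U$ produce the same sweep.

For a policy $\sigma$, let
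$$f_x(\sigma)=\mathbb E_{a\sim\sigma(\cdot|x)}W^\pi(x,a)+\beta H_\sigma(x).$$
Then $f_x(\pi)=V(x)$. Under $\sigma$, the conditional mean of $r(x_t,a_t)+\beta H_\sigma(x_t)+\gamma V(x_{t+1})-V(x_t)$ given $x_t$ is $f_{x_t}(\sigma)-f_{x_t}(\pi)$. Summing with weights $\gamma^t$ gives the performance difference formula (Kakade and Langford 2002):
$$L(\sigma)-L(\pi)=\mathbb E_\sigma\sum_t\gamma^t\big(f_{x_t}(\sigma)-f_{x_t}(\pi)\big).\tag{8}$$

As a function of one agent's distribution $p$ at $x$, the quantity $f_x$ has the form $\langle p,q\rangle+\beta\mathcal H(p)$ plus a constant. With $g\propto e^{q/\beta}$,
$$\langle p,q\rangle+\beta\mathcal H(p)=\beta\log\sum_{a_i}e^{q(a_i)/\beta}-\beta\,\mathrm{KL}(p\|g).$$
Step $i$ of the sweep replaces $p=\pi_i(\cdot|x)$ by $g=\pi_i'(\cdot|x)$, so it raises $f_x$ by exactly $\beta\,\mathrm{KL}(p\|g)$. Summing over $i$ and applying (8) proves (6).

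If $\pi'=\pi$, each $\pi_i$ already maximizes every $f_x$ against $\pi_{-i}$. Then (8) is nonpositive for every unilateral deviation. ∎

## Appendix C: Proof of Lemma 2

Under pointwise convergence, the policies form a compact metrizable space. The functions $J$, $G_j$ and $W^\pi(x,a)$ are jointly continuous in $(\pi,\mu,\eta)$, because for bounded $\mu$ they are uniform limits of their finite-horizon truncations. Hence $\phi_j$ is continuous too.

In particular, the sweep $\pi'_\mu$ depends continuously on $\mu$. So does the map
$$\mu\mapsto\mathrm{Proj}_{[0,M]^m}\big(\mu+G(\pi'_\mu,\eta)-\bar d\,\big).$$
By Brouwer's theorem, a continuous self-map of a cube has a fixed point. A fixed point of this map satisfies (5).

Since $G_j(\pi,\eta_j)=\phi_j(\pi)$ and $0\le\mu_j\le M$, we have $F(\pi)\le L(\pi;\mu,\eta)$. With (6), this gives the first inequality in (7). For the second, (5) and (1) give
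$$\mu_j\big(G_j(\pi',\eta_j)-\bar d_j\big)=M\big(G_j(\pi',\eta_j)-\bar d_j\big)_+\ge M\big(\phi_j(\pi')-\bar d_j\big)_+.\qquad∎$$

## Appendix D: Proof of Theorem 2

Let $\mu^k$ and $\eta^k$ be the values used in the round from $\pi^k$ to $\pi^{k+1}$.

**Part 1.** By (7), $F(\pi^k)$ is nondecreasing, and $F(\pi^0)=J(\pi^0)$. Hence
$$M\sum_j\big(\phi_j(\pi^k)-\bar d_j\big)_+\le J(\pi^k)-J(\pi^0)\le\Delta.\tag{9}$$
So $\phi_j(\pi^k)\le\bar d_j+\Delta/M\le d_j$, and limit points are safe by continuity. This is the only use of $\delta>0$ and $M\ge\Delta/\delta$.

**Part 2.** The scores $W^\pi$ are bounded by a constant depending only on the game and $M$. So for $k\ge1$, all action probabilities are at least some $\kappa>0$. Each fixed $x$ is therefore visited with probability bounded below, uniformly in $k\ge1$.

Since $F$ is bounded, (7) gives $D(\pi^k,\pi^{k+1})\to0$. Pinsker's inequality, $\mathrm{KL}(p\|g)\ge\frac12\|p-g\|_1^2$, then gives $\pi^{k+1}-\pi^k\to0$ pointwise.

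By compactness, limit points exist, and for each limit point $\pi$ some subsequence of $(\pi^k,\mu^k,\eta^k)$ converges to a triple $(\pi,\mu,\eta)$. Along it, $\pi^{k+1}\to\pi$ as well. By continuity, each $\eta_j$ is a minimizer in (1), and (2) and (5) hold with $\pi'=\pi$. Thus $\pi$ is a $\delta$-tight QRE.

**Part 3.** We follow the finite-length argument of Absil, Mahony, and Andrews (2005) and Attouch and Bolte (2009). It uses the following classical inequality.

> **Łojasiewicz (1965).** If $\Lambda$ is real-analytic near a point $z$ of Euclidean space, there are $\theta\in(0,1)$ and $K>0$ such that $|\Lambda-\Lambda(z)|^\theta\le K\|\nabla\Lambda\|$ near $z$.

*Reduction to finite dimension.* In case (a), $\eta^k=0$ and the bracket in $r$ equals $c_j$. In case (b), the bracket vanishes from time $N$ on. There $G_j(\pi,\cdot)$ is piecewise linear, so $\eta_j^k$ is $0$ or one of the finitely many values of $Z_j$. In both cases $\eta^k$ ranges over a finite set, and $r$ depends on $x$ only through the reduced state. By induction, all iterates are reduced. From now on, $x$ ranges over the finitely many reduced states.

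Write $\mu_j=M\sin^2u_j$ and $\Lambda_\eta(\pi,u)=L(\pi;\mu,\eta)$. Soft values have the form $(I-\gamma P_\pi)^{-1}(r_\pi+\beta H_\pi)$, where $P_\pi$ and $r_\pi$ are the transition matrix and mean reward under $\pi$. So $\Lambda_\eta$ is analytic on positive policies. Gradients are taken within the affine hull of the policy set. Choosing $u^k\in[0,2]^m$ places every $z_k=(\pi^{k+1},u^k)$ in the compact set
$$\mathcal K=\{\pi:\text{all probabilities}\ge\kappa\}\times[0,2]^m.$$

*Two estimates.* Put $\ell_k=\Lambda_{\eta^k}(z_k)$ and $e_k=\|\pi^{k+1}-\pi^k\|$. There are constants $K_1,K_2>0$ such that, for $k\ge1$,
$$\ell_{k+1}-\ell_k\ge K_1e_{k+1}^2,\qquad \|\nabla\Lambda_{\eta^k}(z_k)\|\le K_2e_k.\tag{10}$$
For the first, (7) gives $\ell_k\le F(\pi^{k+1})\le\ell_{k+1}-D(\pi^{k+1},\pi^{k+2})$. Now apply Pinsker's inequality and the lower bound on visits.

For the second, the derivative in $u_j$ is $-2M\sin u_j\cos u_j\,(G_j-\bar d_j)$, which vanishes at $z_k$ by (5). By (8), the derivative in $\pi_i(\cdot|x)$ is represented, modulo constant vectors, by
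$$w^\pi(x)\Big[\mathbb E_{a_{-i}\sim\pi_{-i}}W^\pi(x,\cdot,a_{-i})-\beta\log\pi_i(\cdot|x)\Big],$$
where $w^\pi(x)\le1/(1-\gamma)$ is the discounted visitation weight. Take $\pi=\pi^{k+1}$. By (2), the logarithmic term equals, modulo constants, the same expectation with $W^{\pi^k}$ and $\pi^k_{>i}$ in place of $W^{\pi^{k+1}}$ and $\pi^{k+1}_{>i}$. These expectations are smooth, hence Lipschitz on $\mathcal K$. The bracket is therefore $O(e_k)$ modulo constants, which proves (10).

*Finite length.* The sequence $\ell_k$ increases to a limit $\ell$. Put $\varepsilon_k=\ell-\ell_k$. The limit points of $(z_k,\eta^k)$ form a compact set on which $\Lambda_\eta(z)=\ell$. Cover it by finitely many Łojasiewicz neighborhoods and take the largest exponent $\theta$. By (10), $\varepsilon_k^\theta\le K_3e_k$ for some $K_3>0$ and all large $k$.

If some $\varepsilon_k=0$, then (10) shows that the policies are eventually constant. Otherwise $e_k>0$ for large $k$, and concavity gives, for some $K_4>0$,
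$$\varepsilon_k^{1-\theta}-\varepsilon_{k+1}^{1-\theta}\ \ge\ (1-\theta)\frac{\varepsilon_k-\varepsilon_{k+1}}{\varepsilon_k^\theta}\ \ge\ K_4\frac{e_{k+1}^2}{e_k}\ \ge\ K_4(2e_{k+1}-e_k).$$
Summing over $k$ shows that $\sum_ke_k<\infty$. Hence $\pi^k$ converges. ∎

## Appendix E: Proof of Corollary 1

**Part 1.** With $\delta=0$ and a safe reduced start, Appendix D still gives (9) and convergence to a QRE satisfying (5) with $\pi'=\pi$. Only safety of the limit remains. We use a genericity argument of the kind in Spingarn and Rockafellar (1979).

Call $d$ *bad* if unsafe limits occur for arbitrarily large $M$. By (5), each such limit has $\max_j\mu_j=M$. Choose a sequence of these limits with $M\to\infty$ along which $\eta$ is constant, $\pi\to\bar\pi$ and $\mu/M\to\nu\ne0$. Let $E=\{j:\nu_j>0\}$. By (9) and (5), $\bar\pi$ is safe and $G_j(\bar\pi,\eta_j)=d_j$ for $j\in E$.

Divide the no-deviation inequality of Lemma 1 by $M$ and pass to the limit. This shows that no agent can unilaterally lower $\sum_j\nu_jG_j(\cdot,\eta_j)$ at $\bar\pi$. For $\omega=1$, this contradicts Slater's condition.

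In general, consider the face of the reduced policy polytope whose relative interior contains $\bar\pi$. It is a product of one face per agent, so the differential of $\sum_j\nu_jG_j$ along it vanishes at $\bar\pi$. Thus $(d_j)_{j\in E}$ is a critical value of the $C^\infty$ map $(G_j(\cdot,\eta_j))_{j\in E}$ on that relative interior.

Sard's theorem states that a $C^\infty$ map into Euclidean space sends the points where its differential is not surjective to a null set. There are finitely many faces, sets $E$ and vectors $\eta$. The bad thresholds therefore form a null set.

**Part 2.** By (10), each limit $\pi$ gives a critical point of some $\Lambda_\eta$ in $\mathcal K$. By complementary slackness, the critical value is $J(\pi)$.

The Łojasiewicz inequality shows that all critical points near a given point have the same value. By compactness, the finitely many functions $\Lambda_\eta$ have only finitely many critical values on $\mathcal K$. By (9), each restart ends at a strictly larger value of $J$ than the previous limit. So there are finitely many restarts. ∎
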